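# Spurious threshold regulation in presence of large non-Gaussian measurement error

Claude

*Autonomous unpublished manuscript*

**Abstract.** The supremum Lagrange multiplier test for threshold regulation of Chan, Giannerini, Goracci and Tong adopts an IMA(1,1) null hypothesis because a random walk observed with error has the autocovariances of that model. We ask whether the shape of the error distribution matters. Let $\lambda$ be the ratio of the standard deviation of a step to that of the error. We assume a known starting value, steps with an exponential moment, errors with a smooth positive density and a finite fourth moment, $n\lambda\to\infty$ and $\lambda(\log n)^3\to0$. If $n\lambda^2\to\infty$, the tabulated null distribution applies whatever the shape. If $n\lambda^2\to0$, the statistic remains bounded for Gaussian errors, but diverges unless the error density is proportional to a centred normal density throughout the search range. The test then finds regulation in an unregulated walk with probability tending to one. Under a log-concavity condition we obtain the exact rate of divergence, which peaks at $n^{1/3}$ when $\lambda\asymp n^{-2/3}$. We also construct a modified test that has the tabulated null distribution for all bounded $\lambda$ with $n\lambda\to\infty$, needs no error density, and loses no local power to the noise.

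*Keywords:* Lagrange multiplier test; Measurement error; Nearly white noise; Stein's identity; Threshold autoregressive moving-average model.

## 1 Introduction

A regulated process wanders freely until it crosses a threshold and is then pushed back. Measurement error also creates an appearance of mean reversion, and a test for regulation must tell the two apart. Chan, Giannerini, Goracci and Tong (2020), henceforth CGGT, address this by testing an integrated moving-average model, IMA(1,1), against a threshold ARMA model. Their supremum Lagrange multiplier (supLM) statistic has a null limit free of the moving-average parameter $\theta$. In their simulations with Gaussian measurement error, it keeps its size far better than competing threshold tests.

The theory of CGGT assumes a fixed $\theta$ and martingale difference innovations. A random walk plus noise, however, is in general an IMA(1,1) process only in the second-order sense: its linear innovations are uncorrelated but may be nonlinearly predictable (see Breidt and Davis, 1992; Francq and Zakoïan, 1998). Since a threshold indicator is nonlinear, the test might mistake this predictability for regulation. The concern is greatest when the noise is large. For example, log squared returns in a stochastic volatility model are a slowly moving signal plus a large and skewed error (Wright, 1999).

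Large noise drives $\theta$ to one. Linear unit-root tests have been studied in this setting by Pantula (1991), Nabeya and Perron (1994), Perron and Ng (1996) and, recently, Wardak and Karmakar (2026). In the last three papers $1-\theta$ is of order $n^{-1/2}$ in the nearly white noise model. The limits of the M tests then depend on the innovation law through observations at the ends of the sample. We know of no corresponding theory for the supLM test.

We show that this test is affected by a different mechanism. Its score has a bias, accumulated over the whole sample, which is proportional to the failure of Stein's identity for the error distribution. The bias is negligible while the range of the walk dominates the noise. Once the noise dominates, the bias makes the statistic diverge, although Gaussian errors with the same variance leave it bounded. The problem disappears if a softened threshold is applied to the exponentially smoothed series.

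Sections 2 and 3 describe the model and the test. Section 4 gives the null distribution in three noise regimes, and Section 5 presents the modified test. The proofs are in the Supplementary Material, which follows the conclusion.

## 2 Random walk plus measurement error

As in CGGT, the initial value is fixed at $X_0=0$. We observe
$$X_t=S_t+\eta_t,\qquad S_t=\lambda\sum_{j=1}^t\zeta_j,\qquad t=1,\dots,n,\tag{1}$$
where $\lambda=\lambda_n>0$. There is no regulation in (1). The tests below are scale invariant, so we normalize the error variance to one. We use the following conditions.

- **C1:** $\{\zeta_t\}$ and $\{\eta_t\}$ are independent i.i.d. sequences with zero means, unit variances and laws not depending on $n$. Moreover, $E\eta^4<\infty$ and $Ee^{a|\zeta|}<\infty$ for some $a>0$.
- **C2:** $\eta$ has distribution function $F$ and a positive, continuously differentiable density $f$, with $\sup_x(1+x^4)|f'(x)|<\infty$.
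- **C3:** $n\lambda\to\infty$ and $\lambda(\log n)^3\to0$.

For $t\ge2$, the differences $X_t-X_{t-1}$ have MA(1) autocovariances with parameter $\theta_n=1-\delta_n$, where $\delta_n\in(0,1)$ solves $\delta_n^2=\lambda^2\theta_n$. Thus $\delta_n\asymp\lambda$ for bounded $\lambda$, and $\delta_n\sim\lambda$ as $\lambda\to0$. The regimes are determined by
$$c=c_n=n^{1/2}\lambda,$$
the standard deviation of $S_n$ in units of the noise.

By Komlós, Major and Tusnády (1976), partial sums of variables such as $\zeta_t$ can be coupled to a Brownian motion with error $O(\log n)$. We may therefore assume that, for each $n$, there is a standard Brownian motion $W$ on $[0,1]$, with $(\zeta,W)$ independent of $\eta$, such that
$$\sup_{0\le s\le1}|S_{\lceil ns\rceil}-cW_s|=O_p(\lambda\log n).\tag{2}$$
We write $L^x$ for its occupation density, which is continuous with compact support. Integrals in $ds$ or $dW_s$ are over $[0,1]$.

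The shape of the noise enters through
$$f^*(x)=E\big(\eta\,1\{\eta>x\}\big),\qquad F^*(x)=E\big(\eta(\eta-x)1\{\eta\le x\}\big).$$
These are the density and distribution function of the zero-bias transform of $\eta$ (Goldstein and Reinert, 1997). The identity $f^*=f$ holds only for the standard normal law.

## 3 The Lagrange multiplier test

Under the null hypothesis the residuals are
$$\varepsilon_t=X_t-X_{t-1}-\phi_0+\theta\varepsilon_{t-1},\qquad \varepsilon_0=0.$$
Let $(\hat\phi_0,\hat\theta)$ minimize $\sum\varepsilon_t^2$ over $\mathbb R\times[-1,1]$, with residuals $\hat\varepsilon$. Put $\hat\delta=1-\hat\theta$ and $\hat\sigma^2=n^{-1}\sum\hat\varepsilon_t^2$.

The alternative adds an intercept and a slope when $X_{t-1}\le r$. Write $g(x)=(g_1(x),g_2(x))^\top=1\{x\le0\}(1,x)^\top$. Up to invertible linear changes, the derivatives of the residuals with respect to $\phi_0$, $\theta$ and the two added parameters are
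$$u_t=1-\hat\theta^t,\qquad v_t=\hat\delta\sum_{j=0}^{t-1}\hat\theta^j\hat\varepsilon_{t-1-j},\qquad Z_t=\hat\delta\sum_{j=0}^{t-1}\hat\theta^jg(X_{t-1-j}-r)^\top .$$
With the outer-product information used by CGGT, their statistic is
$$T_n(r)=\hat\sigma^{-2}\,\hat\varepsilon^\top Z(Z^\top MZ)^{-}Z^\top\hat\varepsilon,\qquad T_n=\sup_rT_n(r).\tag{3}$$
Here $M$ projects orthogonally to $u$ and $v$. The threshold ranges between the $\pi$ and $1-\pi$ sample quantiles, for a fixed $\pi\in(0,1/2)$.

Although the fitted model is misspecified and close to non-invertibility, its parameter is estimated well.

**Proposition 1.** *Assume C1, that $\lambda$ is bounded and that $n\lambda\to\infty$. Let $1-\tilde\delta$ be the least squares estimator of $\theta$ restricted to $[0,1]$. Then $\tilde\delta/\delta_n\to1$ in probability. If also $\lambda\to0$, then $\hat\delta/\lambda\to1$ and $\hat\sigma^2\to1$ in probability.*

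The source of the bias can be seen heuristically. Put
$$m(x)=Eg(\eta-x),\qquad d(x)=-m'(x)-E\{\eta\,g(\eta-x)\}=\big(f^*(x)-f(x),\;F(x)-F^*(x)\big)^\top.$$
An error $\eta_t$ enters $Z$ through $g(X_t-r)$ and enters the later residuals with a negative sign. This contributes about $-(\lambda/2)E\{\eta_tg(X_t-r)\mid S_t\}$ to the score. The lag of the filter behind the walk contributes about $-(\lambda/2)m'(r-S_t)$. The sum is $(\lambda/2)d(r-S_t)$, which vanishes for Gaussian errors by Stein's identity. Lemma 2 makes this rigorous.

## 4 The null distribution

For a bivariate adapted process $\varphi$ and a vector $b$, let $\mathcal F(\varphi,b)=U^\top\Lambda^{-1}U$, where
$$U=\int\varphi_s\,dW_s-W_1\int\varphi_s\,ds+b,\qquad \Lambda=\int\varphi_s\varphi_s^\top ds-\int\varphi_s\,ds\int\varphi_s^\top ds .$$
The limit tabulated by CGGT is
$$\mathcal T_\pi=\sup_{q_\pi\le\tau\le q_{1-\pi}}\mathcal F\{g(W-\tau),0\},$$
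where $q_p$ is the $p$-quantile of the occupation measure of $W$.

**Theorem 1.** *Assume C1–C3. If $n\lambda^2\to\infty$, then $T_n=\mathcal T_\pi+o_p(1)$.*

**Theorem 2.** *Assume C1–C3 and that $f/F$ is not constant on any interval. If $n^{1/2}\lambda\to c_0\in(0,\infty)$, then $T_n$ converges in distribution to*
$$\sup_{r_\pi\le r\le r_{1-\pi}}\mathcal F\Big\{m(r-c_0W),\ \frac{c_0}2\int d(r-c_0W_s)\,ds\Big\},$$
*where $r_p$ solves $\int F(r_p-c_0W_s)\,ds=p$.*

When $n\lambda^2\to0$, the search range converges to $J=[F^{-1}(\pi),F^{-1}(1-\pi)]$. To first order, both columns of $Z$ are then affine functions of the walk. The combination of them that cancels the linear term corresponds to
$$h_r(x)=\Big\{1+\frac{f(r)}{F(r)}(x-r)\Big\}1\{x\le r\}.$$
Define
$$D(r)=E\{\eta h_r(\eta)\}=-F(r)\Big(\frac{F^*}{F}\Big)'(r),\qquad \nu(r)=\operatorname{var}h_r(\eta),\qquad \kappa(r)=F(r)(\log F)''(r),$$
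and $\mathcal V=\min_{\alpha_0,\alpha_1}\int(W_s^2-\alpha_0-\alpha_1W_s)^2ds$. Note that $\nu>0$, $D^2\le\nu$ and $\mathcal V>0$ almost surely.

**Theorem 3.** *Assume C1–C3 and $n\lambda^2\to0$.*

*(i) If $f$ is not proportional on $J$ to a centred normal density, then $T_n\to\infty$ in probability.*

*(ii) If, in addition, $\kappa$ has no zero on $J$, then*
$$T_n=\{1+o_p(1)\}\sup_{r\in J}\frac{D(r)^2}{\kappa(r)^2\,\mathcal V\,n\lambda^2+\{2\nu(r)-D(r)^2/2\}/(n\lambda)}.\tag{4}$$

*(iii) If $\eta$ is Gaussian, then $T_n=O_p(1)$. If also $n^{2/3}\lambda\to\infty$, then $T_n$ converges in distribution to $\mathcal F\{(W,W^2)^\top,0\}$, whatever the value of $\pi$.*

For $\lambda=n^{-a}$ the results read as follows. The last column assumes the conditions of Theorems 2 and 3(ii).

| Exponent | Gaussian errors | Non-Gaussian errors |
|---|---|---|
| $0<a<1/2$ | tabulated limit | tabulated limit |
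| $a=1/2$ | limit of Theorem 2, with $d=0$ | limit of Theorem 2, with $d\not\equiv0$ |
| $1/2<a\le2/3$ | $O_p(1)$ | exact order $n^{2a-1}$ |
| $2/3\le a<1$ | $O_p(1)$ | exact order $n^{1-a}$ |

**Remark 1.** Given the law of $\eta$, none of the limits depends on the law of the steps. Also, the models in (i) and (iii) have identical means and autocovariances. Under (i), any bounded sequence of critical values gives a rejection probability tending to one, including critical values chosen according to $\hat\theta$.

### 4.1 Log-concave errors

If $\log f$ is strictly concave, then
$$f'(r)F(r)<f(r)\int_{-\infty}^rf'=f(r)^2.$$
Hence $\kappa<0$ and $f/F$ is strictly decreasing. Theorems 2 and 3(ii) therefore apply to standardized logistic errors, and to the standardized $\log\chi_1^2$ errors of stochastic volatility models.

For a symmetric law, $D(0)=f(0)-E|\eta|/2$. In the logistic case this equals $\pi/(4\sqrt3)-\sqrt3\log2/\pi\approx0.07$, with $\pi$ here the usual constant. The numerator in (4) can thus be small for errors close to normal, and the divergence correspondingly slow to appear.

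## 5 A modified test and its local power

The bias arises because the same error enters both the threshold variable and the residuals. We therefore apply the threshold to the smoothed level and soften the indicator. Averaging before a nonlinear transformation is the idea of pre-averaging (Jacod et al., 2009), and smoothed threshold indicators were used by Seo and Linton (2007).

With $\tilde\delta$ as in Proposition 1, set $\hat S_1=0$ and
$$e_t=X_t-\hat S_t,\qquad \hat S_{t+1}=\hat S_t+\tilde\delta e_t,\qquad \tilde\sigma^2=n^{-1}\sum e_t^2,\qquad Y_t=\frac{\hat S_t}{n^{1/2}\tilde\delta\tilde\sigma}.$$
Let $\beta=(n\tilde\delta)^{-1/10}$, and let $g^\beta$ be the convolution of $g$ with the $N(0,\beta^2)$ density. Regress $e_t/\tilde\sigma$ on a constant, and let $\tilde T_n(\tau)$ be the reduction in the residual sum of squares when $g^\beta(Y_t-\tau)$ is added. The statistic $\tilde T_n$ is the supremum over $\tau$ between the $\pi$ and $1-\pi$ sample quantiles of $Y_t$.

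Let $\tilde T_n^\circ$ be the infeasible version computed from $S$ itself, with $\tilde\delta=1$.

**Theorem 4.** *Assume C1, that $\lambda$ is bounded and that $n\lambda\to\infty$. Then $\tilde T_n=\mathcal T_\pi+o_p(1)$. Moreover, $\tilde T_n-\tilde T_n^\circ\to0$ in probability, both under (1) and under any contiguous sequence of laws for $S$, with the errors remaining independent of $S$.*

Thus the critical values of CGGT can be retained, and discrete errors are allowed. CGGT prove that their local threshold alternatives are contiguous under their regularity conditions. Against these alternatives for the latent walk, the modified test has the same limiting power as if the walk were observed without error.

## 6 Conclusion

Under C1–C3, the supLM test is insensitive to the shape of the measurement error as long as $n\lambda^2\to\infty$. When $n\lambda^2\to0$, boundedness of the statistic requires a Gaussian shape throughout the search range. Smoothing before thresholding removes this restriction.

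The results are asymptotic, and we have not run simulations. All of them use the known starting value $X_0=S_0$. Theorems 1–3 do not cover fixed $\lambda$, although Theorem 4 does. We have not analysed the wild bootstrap of CGGT. Random signs remove the nonlinear predictability responsible for the bias, so we expect that it cannot reproduce the divergence, but we have not proved this.

## Supplementary Material: Proofs

### A.1 Preliminaries

Constants $C$ do not depend on $n$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $B$ for the lag matrix. Sequences are zero at indices $t\le0$. For $\delta=1-\theta\in[0,1]$, put
$$A=(I-\theta B)^{-1},\qquad P=\delta A,\qquad Q=BP.$$
Thus $(Qx)_t=\sum_{k\ge1}\delta\theta^{k-1}x_{t-k}$, a formula we also use at $t=n+1$. We have
$$(Qx)_{t+1}=(Px)_t=(Qx)_t+\delta\{(I-Q)x\}_t,\qquad (I-Q)S=\lambda A\zeta.\tag{5}$$
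The residual vector for $\phi_0=0$ is $e=(I-Q)X$. At $\delta=\hat\delta$ we have $v=Q\hat\varepsilon$ and $\hat\varepsilon=e-\psi u$, with $\psi=\langle u,e\rangle/\|u\|^2$.

Call a matrix $\Gamma$ *short* if $|\Gamma_{tj}|\le C\lambda e^{-\lambda|t-j|/C}$. A short matrix has bounded operator norm and satisfies $\|\Gamma\|_F^2\le Cn\lambda$. Products of short matrices are short.

For $\delta\in\mathcal D_n=[\delta_n/2,\min(2\delta_n,1)]$, the matrices $P,Q,\lambda A$ and their images under $\lambda\partial_\delta$ are short. In any norm,
$$\sup_{\mathcal D_n}\|U(\delta)\|\le\|U(\delta_n)\|+\int_{\mathcal D_n}\|\partial_\delta U\|\,d\delta .\tag{6}$$
A moment bound that uses only these decay properties applies equally to $\lambda\partial_\delta U$. By (6), it is then uniform on $\mathcal D_n$ and holds at the estimated $\delta$. We use this without further comment after Section A.2.

If the pairs $(x_t,y_t)$ are independent and centred, with bounded fourth moments, then for any matrix $\Gamma$,
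$$\operatorname{var}(x^\top\Gamma y)\le C\|\Gamma\|_F^2.\tag{7}$$

**Lemma 1.** *Let $(Y_t,V_t)$ be independent pairs, with $Y_t$ real and $V_t$ in a Euclidean space. For $p=2,4$,*
$$E\sup_r\Big\|\sum_t\big[V_t1\{Y_t\le r\}-E(V_t1\{Y_t\le r\})\big]\Big\|^p\le C\,E\Big(\sum_t\|V_t\|^2\Big)^{p/2}.$$

*Proof.* Symmetrize with random signs, condition on the pairs, and sort them by $Y_t$. The supremum is then at most the maximum norm of a martingale. Apply the inequalities of Doob and Khintchine. ∎

### A.2 Proof of Proposition 1

Let $R(\delta)=\min_{\phi_0}\sum\varepsilon_t^2-\|\eta\|^2$. For $\delta\in[0,1]$, write $e=\eta+\chi$ with $\chi=\lambda A\zeta-Q\eta$. Let $\bar u=A\mathbf1/\|A\mathbf1\|$, and let $\Pi$ project orthogonally to $\bar u$. Then $R=\|\Pi e\|^2-\|\eta\|^2$.

The sequence $A\mathbf1$ is nonnegative, nondecreasing and concave. Abel summation therefore gives
$$|\langle y,\bar u\rangle|\le4n^{-1/2}\max_k\Big|\sum_{t\le k}y_t\Big|.$$
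Partial summation commutes with $A$ and $Q$, whose row sums are at most $\min(n,1/\delta)$ and $1$. Hence, uniformly on $[0,1]$,
$$\langle\eta,\bar u\rangle=O_p(1),\qquad \langle\chi,\bar u\rangle=O_p\{1+\lambda\min(n,1/\delta)\}.\tag{8}$$

**Step 1: $\lambda/K\le\delta\le1$, for a large fixed $K$.** The quadratic form $\|e\|^2-\|\eta\|^2$ has mean
$$\|Q\|_F^2+\lambda^2\|A\|_F^2=n\Psi(\delta)+O(1),$$
where
$$\Psi(\delta)=\frac{\delta^2+\lambda^2}{\delta(2-\delta)}=\frac{\delta_n}{\theta_n}\Big\{1+\frac{(\delta-\delta_n)^2}{\delta_n\delta(2-\delta)}\Big\}.$$
Its matrix, and $\delta$ times the derivative of that matrix, have squared Frobenius norms $O(n\delta)$. Divide the centred form by $n\delta$ and integrate its derivative from $\delta=1$. By (7), the expected supremum is at most a constant times
$$n^{-1/2}+\int_{\lambda/K}^1(n\delta)^{-1/2}\delta^{-1}d\delta\to0.$$
With (8), this gives $R(\delta)=\{1+o_p(1)\}n\Psi(\delta)$ uniformly. In particular, $R(\delta_n)=O_p(n\lambda)$.

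**Step 2: $0\le\delta\le\lambda/K$.** We have
$$R=\|\Pi\chi\|^2+2\langle\eta,\chi\rangle-2\langle\eta,\bar u\rangle\langle\chi,\bar u\rangle-\langle\eta,\bar u\rangle^2 .$$
The form $\langle\eta,\chi\rangle$ is centred and is $O_p(n\lambda)$ at $\delta=0$. Also,
$$\|\partial_\delta A\|_F^2\le Cn\min(n,1/\delta)^3,\qquad \|\partial_\delta Q\|_F^2\le Cn/\delta.$$
Integrating the derivative shows that $\langle\eta,\chi\rangle=O_p(n\lambda)$ uniformly on $[0,\min(\lambda,1)]$. By (8), $R\ge\|\Pi\chi\|^2-O_p(n\lambda)$, with an error term free of $K$.

Let the subscript 1 denote evaluation at $\delta_1=\lambda/K$. The vector $(I-\theta B)\Pi\chi$ equals $\lambda\zeta-\delta B\eta$ plus a multiple of $\mathbf1$. The matrix $A_1(I-\theta B)=I+(\delta-\delta_1)A_1B$ has norm at most 2. Therefore, by (7) and the bound on $\langle y,\bar u\rangle$,
$$2\|\Pi\chi\|\ge\|\Pi_1\lambda A_1\zeta\|-\|Q_1\eta\|\ge(n\lambda)^{1/2}\{(K/2)^{1/2}-K^{-1/2}-o_p(1)\}.$$
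For large $K$, this range contains no minimizer, with limiting probability arbitrarily close to one. Step 1 and the formula for $\Psi$ now give $\tilde\delta/\delta_n\to1$.

**Step 3: $-1\le\theta\le0$, when $\lambda\to0$.** Let $y$ be the vector of centred differences of $X$. For every $\phi_0$,
$$\|y\|^2=\langle(I-\theta B^\top)y,\varepsilon\rangle.$$
Moreover, $n^{-1}\|y\|^2\to2$ and $n^{-1}\|(I-\theta B^\top)y\|^2\to2(1+\theta+\theta^2)\le2$, uniformly in probability. Hence $n^{-1}\|\varepsilon\|^2\ge2-o_p(1)$. The minimum over $\theta\in[0,1]$ is $1+o_p(1)$, which proves the remaining claims. ∎

### A.3 Expansion of the score

Assume C1–C3. With probability tending to one, $\hat\theta$ is interior, so $\hat\varepsilon$ is orthogonal to $u$ and $v$. Then $\hat\sigma^2T_n(r)$ is the squared norm of the projection of $\hat\varepsilon$ on the columns of $MZ$. It is unchanged by adding constants to $g$ or by an invertible linear change of its components.

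Put $\bar c=\max(1,c)$ and fix $K$. Let $\mathcal A$ consist of the functions
$$a(x)=\alpha_1g_1(x-r)+\alpha_2g_2(x-r)/\bar c-\alpha_0,\qquad |\alpha_1|,|\alpha_2|\le K,\quad |r|\le K\bar c,$$
with $\alpha_0$ chosen so that $Ea(\eta)=0$. Define
$$\mu(y)=Ea(y+\eta),\quad b(y)=E\{\eta a(y+\eta)\},\quad H(y)=\int_0^y\mu,\quad G_t=a(X_t)-\mu(S_t).$$
The regressor corresponding to $a$ is
$$z=Q\mu(S)+QG+\big(\delta\theta^{t-1}a(0)\big)_t.\tag{9}$$
Let $\|\mu\|_*$ be the supremum of $|\mu(y)|$ over $|y|\le\max(\max_t|S_t|,\ c\sup_s|W_s|)$. Put $\ell_n=1$ if $c$ is bounded, and $\ell_n=(\log n)^{3/2}$ otherwise.

**Lemma 2.** *At $\delta=\hat\delta$, uniformly in $a\in\mathcal A$, we have $\|z-\mu(S)\|=O_p\{(n\lambda)^{1/2}\}$ and*
$$\frac{\langle z,\hat\varepsilon\rangle}{n^{1/2}}=\frac{H(cW_1)}c-W_1\int\mu(cW_s)ds-\Big\{\frac c2+o_p(c)\Big\}\int b(cW_s)ds+o_p(\|\mu\|_*)+O_p(\ell_n\lambda^{1/2}).\tag{10}$$

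*Proof.* Both $a(0)$ and $b$ are uniformly bounded. By C2, $f(x)\le C(1+|x|)^{-3}$, and hence
$$|\mu'(y)|+|\mu''(y)|+|b'(y)|\le C\omega_r(y),\qquad \omega_r(y)=\{1+(y-r)^2\}^{-1}+1/\bar c.$$
We have $\omega_r(y+x)\le2(1+x^2)\omega_r(y)$. By (2) and the boundedness of $L$,
$$\sup_rn^{-1}\sum_t\omega_r(S_t)=O_p(1/\bar c).\tag{11}$$

Let $w_k=\lambda e^{-\lambda k/5}$ and $\xi_t^4=\sum_{k\ge1}w_k(S_t-S_{t-k})^4$. Then $E\xi_t^4\le C\lambda^2$. By Bernstein's inequality, with probability tending to one,
$$|S_t-S_{t-k}|\le C\lambda\{(k\log n)^{1/2}+\log n\}\quad\text{for all }t\le n,\ k\ge1.$$
Thus $\max_t\xi_t^2=O_p(\lambda\log n)$, and we may assume $\max_t\xi_t\le1$. Since $\mu(0)=0$,
$$\{(I-Q)\mu(S)\}_t=\sum_{k\ge1}\delta\theta^{k-1}\{\mu(S_t)-\mu(S_{t-k})\}.\tag{12}$$
The weights here, and their images under $\lambda\partial_\delta$, are bounded by $Cw_k$.

Finally, $g_2(x-r)=g_2(x)-\int_0^rg_1(x-r')dr'$. To bound an expression linear in $a$, it therefore suffices to treat the indicators uniformly in $r$, and the single function $g_2$.

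**Step 1: the term $\langle Q\mu(S),(I-Q)S\rangle$.** Put $\bar S=QS$, so that $|S_t-\bar S_t|\le C\xi_t$. Expand $\mu(S_{t-k})$ about $\bar S_t$. The linear terms average to zero, giving
$$|\{Q\mu(S)\}_t-\mu(\bar S_t)|\le C\omega_r(S_t)\xi_t^2.$$
By (5),
$$H(\bar S_{t+1})-H(\bar S_t)=\delta\mu(\bar S_t)(S_t-\bar S_t)+O\{\lambda^2\omega_r(S_t)\xi_t^2\}.$$
The term therefore equals
$$H(\bar S_{n+1})/\delta+O\Big\{\sum_t\omega_r(S_t)(\xi_t^3+\lambda\xi_t^2)\Big\}.$$

For bounded $c$, the remainder is $O_p(n\lambda^{3/2})=O_p\{(n\lambda)^{1/2}\}$. In general, (11) bounds it by $O_p\{(n/\bar c)(\lambda\log n)^{3/2}\}$. In both cases it is $O_p\{\ell_n(n\lambda)^{1/2}\}$. Replacing $\bar S_{n+1}$ by $S_n$ costs $O_p(\lambda^{-1/2})\|\mu\|_*$, and $\lambda^{-1/2}=o(n^{1/2})$.

**Step 2: the term $\langle Q\mu(S),(I-Q)\eta\rangle$.** By (5) and summation by parts, it equals
$$\delta^{-1}\{Q\mu(S)\}_{n+1}(Q\eta)_{n+1}-U,\qquad U=\langle(I-Q)\mu(S),P\eta\rangle .$$
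The first part is $O_p(\lambda^{-1/2})\|\mu\|_*$. For an indicator, $\mu(y)=F(r-y)-F(r)$, and (12) gives
$$E\{U(r)^2\mid S\}\le C\sum_{t,k}w_k\{F(r-S_t)-F(r-S_{t-k})\}^2.$$
The integral of the right side over $r\in\mathbb R$ is at most $C(\int f^2)\sum\xi_t^2$. The same holds for $\partial_rU$, with $\int f'^2$ in place of $\int f^2$. Since $\sup_rU^2\le\int\{U^2+(\partial_rU)^2\}dr$, we obtain $E\sup_rU^2\le Cn\lambda$. For $g_2$, the function $\mu$ is Lipschitz, and $EU^2\le Cn\lambda$ follows directly.

**Step 3: the terms involving $G$.** Condition on $S$. For $g_2$, the $G_t$ are independent and centred, with $|G_t|\le|\eta_t|+1$, so the bounds below are variance calculations.

For indicators, apply Lemma 1 with $Y_t=X_t$. Taking $V_t$ to be the $t$-th column of $Q$, and then the $t$-th entry of $Q^\top\lambda A\zeta$, gives
$$\|QG\|+|\langle QG,(I-Q)S\rangle|=O_p\{(n\lambda)^{1/2}\}$$
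uniformly. With (9) and (12), this proves the first assertion of the lemma.

Next, $\langle QG,(I-Q)\eta\rangle=\sum_{t,j}\Gamma_{tj}G_t\eta_j$, where $\Gamma=Q^\top(I-Q)$ is short. We use the standard decoupling by random partitions. The off-diagonal part is four times the average, over all subsets $\mathcal E$ of $\{1,\dots,n\}$, of the sum restricted to $t\in\mathcal E$ and $j\notin\mathcal E$. Condition on the $\eta_j$ with $j\notin\mathcal E$, and apply Lemma 1 with $V_t=\sum_{j\notin\mathcal E}\Gamma_{tj}\eta_j$. This shows that the off-diagonal part is uniformly $O_p\{(n\lambda)^{1/2}\}$.

The diagonal part differs from $\sum\Gamma_{tt}b(S_t)$ by $O_p(n^{1/2}\lambda)$. Indeed, Lemma 1 applies to $\sum\Gamma_{tt}\eta_t1\{X_t\le r\}$. It also applies to $\sum\Gamma_{tt}\eta_tF(r-S_t)$, by Jensen's inequality, on writing $F(r-S_t)$ as the conditional mean of $1\{S_t+\eta_t'\le r\}$ for an independent copy $\eta'$ of $\eta$. Since
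$$\Gamma_{tt}=-\frac{\delta\{1-\theta^{2(n-t)}\}}{1+\theta},$$
we conclude that
$$\langle QG,(I-Q)\eta\rangle=-\frac\delta{1+\theta}\sum_tb(S_t)+O_p\{(n\lambda)^{1/2}\}.$$

**Step 4: the initial value and the intercept.** The last vector in (9) has norm $O(\lambda^{1/2})$, and $\|e\|=O_p(n^{1/2})$. Its contribution is thus $O_p\{(n\lambda)^{1/2}\}$.

By (5),
$$\langle u,e\rangle=(QX)_{n+1}/\delta-\sum\theta^te_t=S_n/\delta+O_p(\lambda^{-1/2}).$$
Also $\|u-\mathbf1\|^2=O(1/\lambda)$, so $n^{1/2}\psi=W_1+o_p(1)$. Moreover,
$$\langle z,u\rangle=\sum\mu(S_t)+O_p(n\lambda^{1/2})+O(\|\mu\|_*/\lambda).$$

Collect the terms of $\langle z,e\rangle-\psi\langle z,u\rangle$ and use $\hat\delta/\lambda\to1$. By (2) and (11), replacing $S$ by $cW$ changes the normalized expression by $O_p(\lambda\log n)+o_p(\|\mu\|_*)$. This proves (10). ∎

### A.4 The information matrix

Identify $x\in\mathbb R^n$ with the function $s\mapsto x_{\lceil ns\rceil}$ in $L^2[0,1]$, with norm $\|\cdot\|_2$ and inner product $\langle\cdot,\cdot\rangle_2$. Call a family of vectors *oscillating* if, uniformly over the family, $\|x\|_2=O_p(1)$ and $\int_0^sx=o_p(1)$ for every fixed $s$. By approximation with step functions, such vectors are asymptotically orthogonal to the members of any compact subset of $L^2$ determined by $W$, uniformly over that subset.

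**Lemma 3.** *At $\delta=\hat\delta$, uniformly in $a\in\mathcal A$, the vectors $\lambda^{-1/2}v$ and $\lambda^{-1/2}QG$ are oscillating, and $\|v\|_2^2/\lambda\to1/2$ in probability. If $c\to0$, then also*
$$\|QG\|_2^2/\lambda=\tfrac12\operatorname{var}a(\eta)+o_p(1),\qquad \langle QG,v\rangle_2/\lambda=\tfrac14b(0)+o_p(1).$$

*Proof.* We have
$$v=Q(I-Q)\eta+(\lambda/\delta)QP\zeta-\psi Qu,$$
and the last term has Euclidean norm $O_p(1)$. The partial sums of $v$ and $QG$ up to $ns$ are $O_p(n^{1/2})$, by variance bounds and Lemma 1. As $n\lambda\to\infty$, both families are oscillating.

Suppose $c\to0$ and fix $a$. Given $S$, the variables $G_t-a(\eta_t)$ are independent and centred. Their mean squares tend to zero uniformly in $t$. We may therefore replace $G_t$ by $a(\eta_t)$.

By (7), each of the three quadratic forms in the lemma differs from its mean by $O_p\{(n\lambda)^{-1/2}\}$. At lag $x/\delta$, the kernels of $Q$, $Q(I-Q)$ and $QP$, divided by $\delta$, converge with exponential domination to $e^{-x}$, $(1-x)e^{-x}$ and $xe^{-x}$. The limits follow from
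$$\int_0^\infty e^{-2x}dx=\tfrac12,\qquad \int_0^\infty(1-x)^2e^{-2x}dx=\int_0^\infty x^2e^{-2x}dx=\int_0^\infty(1-x)e^{-2x}dx=\tfrac14 .$$

For uniformity in $r$, divide $[-K,K]$ into intervals of length $\epsilon$. Given $S$, each interval contains $X_t$ with probability at most $C\epsilon$. Apply Lemma 1 with $p=4$, with $V_t$ equal to the $t$-th column of $Q$ times the indicator that $X_t$ lies in the interval. For $a$ an indicator, the oscillation of $r\mapsto QG$ on that interval has fourth moment at most $C\lambda^2(n^2\epsilon^2+n\epsilon)$.

Summing over the intervals gives $C(n\lambda)^2(\epsilon+1/n)$. Hence $r\mapsto\lambda^{-1/2}QG$ is stochastically equicontinuous in $L^2$. The second component inherits this property by integration in $r$. ∎

### A.5 Proofs of Theorems 1 and 2

Use the centred versions of $g_1(\cdot-r)$ and $g_2(\cdot-r)/\bar c$ as the two columns. By Lemma 2 and (2), each column is $\mu(cW)+o_p(1)$ in $L^2$. Also $u\to1$ in $L^2$ and $\|\mu\|_*=O_p(1)$.

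By Lemma 1, the empirical distribution function of $X$ differs uniformly by $o_p(1)$ from $\int F(\cdot-cW_s)ds$. It follows that the search range lies in $[-K\bar c,K\bar c]$ with probability close to one for large $K$.

**Theorem 1.** Put $r=c\tau$. The endpoints for $\tau$ are $q_\pi+o_p(1)$ and $q_{1-\pi}+o_p(1)$, because the occupation distribution function is continuous and strictly increasing on the range of $W$.

Up to additive constants, the vector $\mu(cw)$ is $Eg(w-\tau+\eta/c)$. Since $L$ is bounded, this converges to $g(W-\tau)$ in $L^2$ at $w=W_s$, uniformly in $\tau$. The limiting family is compact for bounded $\tau$. By Lemma 3, $n^{-1}Z^\top MZ$ is therefore uniformly approximated by the matrix $\Lambda$ associated with $g(W-\tau)$. This matrix is continuous in $\tau$ and positive definite in the interior of the range of $W$.

The vector $b(cw)$ equals $\big(-f^*\{c(\tau-w)\},\ F^*\{c(\tau-w)\}/c\big)^\top$. As $f^*$ is a density and $L$ is uniformly continuous,
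$$-c\int b(cW_s)ds=\Big(L^\tau,\ -\int1\{W_s\le\tau\}ds\Big)^\top+o_p(1)$$
uniformly. The Itô–Tanaka formula states that
$$\int g(W_s-\tau)dW_s=\int_0^{W_1}g(w-\tau)dw+\frac12\Big(L^\tau,\ -\int1\{W_s\le\tau\}ds\Big)^\top.\tag{13}$$
Hence (10) converges uniformly to the vector $U$ in $\mathcal F\{g(W-\tau),0\}$, which is continuous in $\tau$. Taking the supremum proves Theorem 1.

**Theorem 2.** Itô's formula gives
$$\frac{H(cW_1)}c=\int\mu(cW_s)dW_s+\frac c2\int\mu'(cW_s)ds.$$
Up to centring and scaling, $\mu(y)=m(r-y)$ and $\mu'(y)-b(y)=d(r-y)$. Lemmas 2 and 3 then give the stated score and information, uniformly on compact sets of $r$.

If the limiting information were singular, some nonzero combination $\alpha^\top m$ would be constant on an interval. Then $\alpha_1f=\alpha_2F$ there, contrary to the assumption. The endpoints converge to $r_\pi$ and $r_{1-\pi}$, which completes the proof. ∎

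### A.6 Proof of Theorem 3

The endpoints of the search range converge to those of $J$. All estimates below are uniform for $r$ in a compact neighbourhood of $J$. Put $\rho=c^2+\lambda^{1/2}$. Since $c\to0$ and $n\lambda\to\infty$, we have $\rho=o(c)$.

Choose the columns $z_1,z_2$ corresponding to the centred versions of $g_2(\cdot-r)/F(r)$ and $h_r$. Differentiation gives
$$\mu_1(y)=y+O(y^2),\qquad \mu_2(y)=\tfrac12\kappa y^2+o(y^2),\qquad \mu_2'(y)=O(y),\qquad b_2(y)=D+O(y).$$
By (12), $\|(I-Q)\mu_2(S)\|_2=O_p(c\lambda^{1/2})$. Thus, by (9) and Lemma 2,
$$z_1=cW+o_p(c),\qquad z_2=\tfrac12\kappa c^2W^2+QG_2+o_p(\rho)\quad\text{in }L^2,\tag{14}$$
and
$$n^{-1/2}\langle z_1,\hat\varepsilon\rangle=O_p(c),\qquad n^{-1/2}\langle z_2,\hat\varepsilon\rangle=-\{c/2+o_p(c)\}D+O_p(\rho).\tag{15}$$

**(i)** Suppose that $D\equiv0$ on $J$. Then $F^*=\gamma F$ there, for some $\gamma>0$. Differentiating twice gives $-xf=\gamma f'$, so $f$ is proportional to $e^{-x^2/(2\gamma)}$ on $J$. This is excluded, so $D(r)\neq0$ at some interior point $r$ of $J$.

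At that point, $\|z_2\|^2=O_p(n\rho^2)$, and
$$\hat\sigma^2T_n(r)\ge\frac{\langle z_2,\hat\varepsilon\rangle^2}{\|z_2\|^2}.$$
By (15) and $c/\rho\to\infty$, the right side diverges in probability.

**(ii)** Let $\gamma$ now be the regression coefficient of $Mz_2$ on $Mz_1$. By (14) and Lemma 3, $\|Mz_1\|_2^2/c^2$ is bounded away from zero in probability, so $\gamma=O_p(\rho/c)$. Orthogonalization gives
$$\hat\sigma^2T_n(r)=\frac{\langle z_1,\hat\varepsilon\rangle^2}{\|Mz_1\|^2}+\frac{\langle z_2-\gamma z_1,\hat\varepsilon\rangle^2}{\|M(z_2-\gamma z_1)\|^2}.\tag{16}$$
The first term is $O_p(1)$. In the numerator of the second, $\gamma\langle z_1,\hat\varepsilon\rangle=O_p(n^{1/2}\rho)$.

The functions $1,W,W^2$ are asymptotically orthogonal to $\lambda^{-1/2}v$ and $\lambda^{-1/2}QG_2$. Hence the residual of $z_2$ splits into that of $\kappa c^2W^2/2$ on $(1,W)$ and that of $QG_2$ on $v$. By Lemma 3,
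$$n^{-1}\|M(z_2-\gamma z_1)\|^2=\tfrac14\kappa^2c^4\mathcal V+\lambda\big(\tfrac12\nu-\tfrac18D^2\big)+o_p(\rho^2).\tag{17}$$
Since $\kappa$ has no zero near $J$ and $D^2\le\nu$, this is of exact order $\rho^2$, uniformly.

The numerator in (16), divided by $n$, is $c^2D^2/4+o_p(c^2)$. Its ratio to (17) gives (4). The random endpoints can be replaced by those of $J$ by continuity of $D$, $\nu$ and $\kappa$.

**(iii)** For Gaussian errors, $b=\mu'$, $D=0$ and $\kappa<0$. By (15) and (17), both terms of (16) are uniformly $O_p(1)$.

If $n^{2/3}\lambda\to\infty$, then $\lambda^{1/2}=o(c^2)$. The columns $z_1/c$ and $2z_2/(\kappa c^2)$ converge in $L^2$ to $W$ and $W^2$. By (10), their scores converge uniformly to
$$\frac{W_1^2-1}2-W_1\int W_sds\qquad\text{and}\qquad \frac{W_1^3}3-\int W_sds-W_1\int W_s^2ds.$$
By Itô's formula, these are the components of $U$ in $\mathcal F\{(W,W^2)^\top,0\}$. ∎

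### A.7 Proof of Theorem 4

Put $N=n\lambda$, so that $N\le Cn$ and $\beta^{-2}=O_p(N^{1/5})$. At $\delta=\tilde\delta$ we have $\hat S=QX$ and $e=(I-Q)X$.

By (6), $\sup_{\mathcal D_n}|e_t|$ has a bounded fourth moment. Also $\hat S_t-S_t=(Q\eta)_t-\lambda(A\zeta)_t$, so $\sup_{\mathcal D_n}|\hat S_t-S_t|$ has second moment $O(\lambda)$.

Divide the sample into about $n^{1/2}$ blocks of nearly equal length. On a block of length $l$, the sum $\sum e_t^2$ has mean $l\{1+\Psi(\delta)\}+O(1)$ and variance $O(l)$, by (7). Using (6),
$$\sum_{\text{blocks}}\Big|\sum_{t\in\text{block}}(e_t^2/\tilde\sigma^2-1)\Big|=O_p(n^{3/4}).\tag{18}$$
The same calculation gives $\tilde\sigma^2=1/\theta_n+o_p(1)$. Since $\delta_n^2=\lambda^2\theta_n$, it follows that $\gamma:=\lambda/(\tilde\delta\tilde\sigma)\to1$ in probability.

Let $ns_t$ be the right endpoint of the block containing $t$. By the moment bounds above and (2),
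$$n^{-1}\sum_t(Y_t-\gamma W_{s_t})^2=O_p(N^{-1}+n^{-1/2}),\qquad Y_{n+1}=W_1+o_p(1).\tag{19}$$

The increments of $Y$ are $e_t/(n^{1/2}\tilde\sigma)$. The first two derivatives of $g^\beta$ are $O(\beta^{-1})$ and $O(\beta^{-2})$. A Taylor expansion of the antiderivative of $g^\beta$ gives, uniformly in $\tau$,
$$\sum_tg^\beta(Y_t-\tau)\frac{e_t}{n^{1/2}\tilde\sigma}=\int_0^{Y_{n+1}}g^\beta(w-\tau)dw-\frac1{2n}\sum_t(g^\beta)'(Y_t-\tau)\frac{e_t^2}{\tilde\sigma^2}+O_p(\beta^{-2}n^{-1/2}).$$

In the last sum, first replace $Y_t$ by $\gamma W_{s_t}$, using (19) and the Cauchy–Schwarz inequality. Then replace $e_t^2/\tilde\sigma^2$ by one, using (18), and finally $W_{s_t}$ by $W_s$. The total error is $O_p(\beta^{-2}N^{-1/4})=o_p(1)$.

By continuity of $L$, uniformly for bounded $\tau$,
$$\int(g^\beta)'(\gamma W_s-\tau)ds=\Big(-L^\tau,\ \int1\{W_s\le\tau\}ds\Big)^\top+o_p(1).$$
By (13), the score is thus $\int g(W_s-\tau)dW_s+o_p(1)$. The score of the constant is $Y_{n+1}=W_1+o_p(1)$.

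By (19), $g^\beta(Y-\tau)$ converges to $g(W-\tau)$ in $L^2$, uniformly for bounded $\tau$, and the sample quantiles of $Y$ converge to those of $W$. As in the proof of Theorem 1, $\tilde T_n=\mathcal T_\pi+o_p(1)$.

For $\tilde T_n^\circ$ we have $e_t=\lambda\zeta_t$ and $\hat S_t=S_{t-1}$. Then (18) and (19) hold with $N=n$ and $\gamma=\lambda/\tilde\sigma\to1$, so $\tilde T_n^\circ=\mathcal T_\pi+o_p(1)$ with the same $W$. Hence $\tilde T_n-\tilde T_n^\circ=o_p(1)$. This difference is a function of $(S,\eta)$, and contiguity preserves its convergence to zero. ∎

## References

Breidt, F. J. and Davis, R. A. (1992). Time-reversibility, identifiability and independence of innovations for stationary time series. *J. Time Ser. Anal.* 13, 377–390.

Chan, K.-S., Giannerini, S., Goracci, G. and Tong, H. (2020). Testing for threshold regulation in presence of measurement error with an application to the PPP hypothesis. arXiv:2002.09968. Revised version in *Statistica Sinica* (2024), doi:10.5705/ss.202022.0125.

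Francq, C. and Zakoïan, J.-M. (1998). Estimating linear representations of nonlinear processes. *J. Statist. Plann. Inference* 68, 145–165.

Goldstein, L. and Reinert, G. (1997). Stein's method and the zero bias transformation with application to simple random sampling. *Ann. Appl. Probab.* 7, 935–952.

Jacod, J., Li, Y., Mykland, P. A., Podolskij, M. and Vetter, M. (2009). Microstructure noise in the continuous case: the pre-averaging approach. *Stochastic Process. Appl.* 119, 2249–2276.

Komlós, J., Major, P. and Tusnády, G. (1976). An approximation of partial sums of independent RV's, and the sample DF. II. *Z. Wahrsch. verw. Gebiete* 34, 33–58.

Nabeya, S. and Perron, P. (1994). Local asymptotic distribution related to the AR(1) model with dependent errors. *J. Econometrics* 62, 229–264.

Pantula, S. G. (1991). Asymptotic distributions of unit-root tests when the process is nearly stationary. *J. Bus. Econom. Statist.* 9, 63–71.

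Perron, P. and Ng, S. (1996). Useful modifications to some unit root tests with dependent errors and their local asymptotic properties. *Rev. Econom. Stud.* 63, 435–463.

Seo, M. H. and Linton, O. (2007). A smoothed least squares estimator for threshold regression models. *J. Econometrics* 141, 704–735.

Wardak, A. and Karmakar, S. (2026). A characterization of the M-tests under nearly integrated nearly white noise. arXiv:2609.30504.

Wright, J. H. (1999). Testing for a unit root in the volatility of asset returns. *J. Appl. Econometrics* 14, 309–318.
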